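# BOUNDED COMPONENT ANALYSIS IN QUASI-POLYNOMIAL TIME FOR DEPENDENT SUB-GAUSSIAN SOURCES WITH A SCATTERING MARGIN

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Bounded component analysis (BCA) separates mixtures of $k$ bounded sources without assuming independence. Sufficiently scattered sources are identified by the minimum volume enclosing parallelotope (MVEP) of the data, but the known methods for finding it are either local or exponential in $k$. We give a quasi-polynomial algorithm for a broad class of dependent sources. Suppose that the mixing matrix has full column rank, that the source vector is sub-Gaussian with covariance bounded below, and that the sample is sufficiently scattered with a constant margin. Then, from $n\ge k^{C\log^2k}$ independent samples, a randomized algorithm returns the MVEP exactly, in time polynomial in the data size in the real-number model. Nothing else is assumed about the dependence among the sources. If the sources instead come from an arbitrary distribution on the box, with each entry independently replaced by a random sign with fixed probability, then scattering holds automatically and $k^{O(\log k)}$ samples suffice. The algorithm encloses the data by convex polynomials, and Pisier's K-convexity inequality shows that polylogarithmic degree is enough.

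## 1. INTRODUCTION

Independent component analysis (ICA) [1] is both identifiable and tractable [2], but it requires independent sources. Bounded component analysis (BCA) [3, 4] replaces independence by a geometric requirement on the support. Its identifiability is by now well understood: sources that are "sufficiently scattered" in a box are determined by a finite sample [5, 6]. This paper asks whether they can also be found efficiently.

### 1.1. The BCA model

After normalizing the unknown bounds of the sources, the data are

$$x_i=A(s_i+b),\qquad s_i\in[-1,1]^k,\qquad i=1,\dots,n, \tag{1}$$

where $A\in\mathbb R^{d\times k}$ has rank $k\ge2$, and $A$, $b$ and $S=[s_1,\dots,s_n]$ are unknown. Under our assumptions the affine span of the data has dimension $k$, so we restrict to it and take $d=k$. Hu and Huang [6] proposed to find the minimum volume enclosing parallelotope (MVEP):

$$\underset{P,\,b}{\text{maximize}}\ \ |\det P|\qquad\text{subject to}\quad \|Px_i-b\|_\infty\le1,\quad i=1,\dots,n. \tag{2}$$

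We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_*$ for the nuclear norm, and $g$ for a standard Gaussian vector in $\mathbb R^k$. The letter $C$ denotes absolute constants.

### 1.2. Tractability of BCA

Problem (2) is not convex. Hu and Huang apply the Frank–Wolfe method, observe that it succeeds for $k=10$, and leave its global behavior open. Dean et al. [7] analyze the local optima of the same determinant objective for binary sources in small dimension. The global methods available for sufficiently scattered data, developed for the simplex, use facet enumeration [8] or branch and bound [9]. Both are exponential in the worst case.

Efficient algorithms for dependent sources have needed other structure, such as vanishing cumulants [10, 11], sparsity [12], or constant modulus [13]. To our knowledge, no algorithm subexponential in $k$ was known for sufficiently scattered sub-Gaussian sources.

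We give one, provided that the scattering has a margin. Both hypotheses concern only one-dimensional projections of the sources: their ranges, variances and tails. The algorithm also covers hidden-variable models and Markov random fields of bounded degree, under a lower bound on conditional variances. The result is about complexity; our constants are far too large for practice.

## 2. ENCLOSING CONVEX POLYNOMIALS

In this section we relax (2), state the main theorem, and show why the relaxation is nearly tight.

### 2.1. BCA via convex polynomials

The shift is removed by taking differences. Let

$$y_{ij}=\tfrac12(x_i-x_j),\qquad Y=\operatorname{conv}\{y_{ij}\},\qquad V=\{v:\ |\langle v,y_{ij}\rangle|\le1\ \text{ for all } i,j\}.$$

A matrix $P$ is feasible for (2), with some $b$, exactly when its rows lie in $V$.

The parallelotope with rows $v_1,\dots,v_k$ is approximated by a sublevel set of $\frac1k\sum_c\langle v_c,x\rangle^{2m}$. We replace this average by any linear functional $L$ on forms of degree $2m$ in a variable $v$ such that $L(q^2)\ge0$ for all forms $q$ of degree $m$. Define

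$$\|x\|_L=L\big(\langle v,x\rangle^{2m}\big)^{1/2m}.$$

The second derivative of $\|x\|_L^{2m}$ in a direction $u$ is $2m(2m-1)L\big((\langle v,x\rangle^{m-1}\langle v,u\rangle)^2\big)\ge0$. So $\|x\|_L^{2m}$ is a nonnegative convex form, and $\|\cdot\|_L$ is a seminorm. Such forms were used to enclose data in [14].

Call $L$ *enclosing* if $\|y_{ij}\|_L\le1$ for all $i,j$. For a matrix $T\in\mathbb R^{k\times k}$, consider the semidefinite program

$$\text{maximize}\ \ L\big(|T^\top v|^{2m}\big)\qquad\text{subject to}\quad L\text{ is enclosing}. \tag{3}$$

It has at most $k^{2m}$ variables. Evaluation at a point of $V$ is enclosing, so the value of (3) is at least $\max_{v\in V}|T^\top v|^{2m}$. Conversely, a gradient $w$ of $\|\cdot\|_L$ satisfies $|\langle w,x\rangle|\le\|x\|_L$ for all $x$. Hence $w\in V$ when $L$ is enclosing.

### 2.2. Exact recovery

For $0<\gamma\le1$, let $\mathcal C_\gamma=\{x\in[-1,1]^k:|x|\le1+\gamma\}$.

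**Assumption 1** (Scattered with margin $\gamma$ and slack $\delta\ge0$). The convex hull of the vectors $\frac12(s_i-s_j)$ contains $(1-\delta)\mathcal C_\gamma$.

The condition of [6] implies Assumption 1 with $\delta=0$ and some $\gamma>0$. Indeed, it says that every facet of $\operatorname{conv}(S)$ either lies in a facet of the box or has distance more than one from the origin. The margin is the box analogue of the expanded scattering condition for the simplex [15]. The slack accommodates sources that never reach their bounds.

**Assumption 2** (Gaussian comparison with constant $\Lambda\ge1$). For independent draws $s,s'$ from the source distribution and $y=\frac12(s-s')$, every seminorm satisfies

$$\mathbb E\|g\|\le\Lambda\,(\mathbb E\|y\|^2)^{1/2}.$$

Section 4 shows that $\Lambda$ is polylogarithmic in $k$ for many distributions. The assumption does exclude something. For the uniform distribution on the signed columns of a Hadamard matrix, the gauge of their convex hull gives $\Lambda\ge\sqrt{2k/\pi}$.

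Throughout, set

$$\varepsilon=\gamma/4000,\qquad m=\lceil(96\Lambda/\varepsilon)^2\rceil. \tag{4}$$

Running time is measured in the real-number model. A linear, semidefinite or determinant maximization program is solved exactly and is charged time polynomial in its size.

**Theorem 1.** *In model (1), suppose that at least $k^{3m}$ of the $s_i$ are independent draws from a distribution satisfying Assumption 2. The other $s_i$ may be any points of the box, and may depend on these draws. With probability at least $0.99$ over the draws, the following holds whenever $S$ satisfies Assumption 1 with $\delta\le\varepsilon^3/k^2$.*

*Given the data, $\gamma$ and $\Lambda$, with probability at least $0.99$ Algorithm 1 stops in time polynomial in $n$ and $d$ and returns $P$ such that each row of $PA$ is within $6\delta/\sqrt\gamma$ of the corresponding row of a signed permutation matrix. If $\delta=0$, it recovers the sources exactly up to order and sign, and its output is the unique MVEP.*

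Call $s$ *$K$-sub-Gaussian* if $\mathbb E\exp\langle v,s-\mathbb Es\rangle\le\exp\big(K^2\operatorname{Var}\langle v,s\rangle/2\big)$ for all $v$. Propositions 1 and 2 in Section 4 give the two main consequences.

**Corollary 1.** *If $s$ is $K$-sub-Gaussian and $\operatorname{Cov}(s)\succeq\sigma^2I$, the conclusion of Theorem 1 holds with $k^{CK^2\log^2k/(\sigma\gamma)^2}$ independent draws.*

**Corollary 2.** *Fix $p\in(0,1]$. Draw a point from any distribution on the box, and replace each entry, independently with probability $p$, by an independent uniform sign. From $k^{C(p)\log k}$ independent samples of this kind, Algorithm 1 recovers the sources and the MVEP exactly, in time polynomial in the data size, with probability at least $0.97$.*

Corollary 2 contains the experimental model of [6], where $p$ is the "scattered level". The guarantee is for our algorithm, not for theirs.

The closest technical work is that of Diakonikolas et al. [16]. They use Talagrand's comparison theorem to certify *upper* bounds on sub-Gaussian moments by sums of squares. We borrow their idea of comparing data with a Gaussian inside the relaxation. BCA needs *lower* bounds, which must be nearly sharp and must detect the exceptional directions that carry the sources. Bakshi et al. [17] obtain quasi-polynomial certificates of anti-concentration for product-like distributions. For general data, the standard guarantee for (3) at $m=1$ loses a factor of order $\sqrt{\log n}$ in length [18].

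### 2.3. Tightness of the relaxation

For the analysis, we use coordinates in which the data are $s_i/(1-\delta)$, up to a shift. We call these *source coordinates*. In them,

$$\mathcal C_\gamma\subseteq Y,\qquad V\subseteq\{v:|v|\le1\},\qquad \pm(1-\delta)e_c\in V\quad\text{for all }c. \tag{5}$$

Assumption 2 remains true after this enlargement of $y$.

We use the $\epsilon$-net theorem [19] in the following form. For a class of sets of VC dimension at most $D$, with probability at least $0.999$, a sample of $100D\beta^{-1}\log(13/\beta)$ independent points meets every set of probability at least $\beta$.

**Lemma 1.** *In the setting of Theorem 1, with probability at least $0.99$ over the draws, Assumption 1 implies that every enclosing $L$ satisfies $\mathbb E\|g\|_L\le2\Lambda$ in source coordinates.*

*Proof.* Pair the draws to obtain independent copies of $y$. The sets $\{f>1\}$, where $f$ is a form of degree $2m$, have VC dimension at most $k^{2m}+1$. Apply the $\epsilon$-net theorem with $\beta=1/(4k)$. Every enclosing $L$ then has $\Pr(\|y\|_L>1)\le1/(4k)$.

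Since $Y$ contains the unit ball, $\|y\|_L\le|y|\le2\sqrt k$ always. Thus $\mathbb E\|y\|_L^2\le2$, and Assumption 2 finishes the proof. ∎

The next lemma is the reason for tightness. If a seminorm has a small Gaussian mean, a large Gaussian moment can only come from a single direction.

**Lemma 2.** *Let $L$ be nonnegative on squares. Put $h(x)=\|Tx\|_L$, $\mu=\mathbb Eh(g)$ and $\ell=\max_{|u|=1}h(u)$. Then*

$$L\big(|T^\top v|^{2m}\big)^{1/2m}\le\ell+4\mu/\sqrt m .$$

*Proof.* Let $\xi$ be a standard normal variable and $\kappa=(\mathbb E\xi^{2m})^{1/2m}$. Then $\kappa\ge(m!)^{1/2m}\ge\sqrt m/2$. By linearity of $L$,

$$\mathbb Eh(g)^{2m}=L\big(\mathbb E\langle T^\top v,g\rangle^{2m}\big)=\kappa^{2m}L\big(|T^\top v|^{2m}\big).$$

The function $h$ is $\ell$-Lipschitz and has a median $M\le2\mu$. Gaussian isoperimetry [20] gives $\Pr(h(g)>M+\ell t)\le\Pr(\xi>t)$ for $t\ge0$. Hence $(\mathbb Eh(g)^{2m})^{1/2m}\le2\mu+\ell\kappa$. Divide by $\kappa$. ∎

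For $T=I$ in source coordinates, the two lemmas place the $2m$-th root of the value of (3) between $1-\delta$ and $1+8\Lambda/\sqrt m$.

## 3. ALGORITHM

Two difficulties remain. Source coordinates are unknown, and whitening does not reveal them because the sources are correlated. The relaxation is also only approximate. We learn the metric by cutting planes, and we remove the error with the linear program

$$\mathrm{LP}(z)\in\arg\max_{v\in V}\langle z,v\rangle .$$

This is the row subproblem of the Frank–Wolfe method in [6].

The algorithm keeps a list $\mathcal G$ of vectors and $k\times k$ matrices, and repeatedly solves

$$\underset{T\succ0}{\text{maximize}}\ \ \log\det T\qquad\text{subject to}\quad\|T^\top G\|_*\le1\ \text{ for all }G\in\mathcal G. \tag{6}$$

For a vector $v$, the constraint reads $|T^\top v|\le1$. Problem (6) computes a position in the sense of Lewis [21]. The initialization below is the one used in [22].

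---

**Algorithm 1.** Solving (2) with enclosing convex polynomials

1. For $j=1,\dots,k$, choose $z_j\ne0$ orthogonal to $v_1,\dots,v_{j-1}$ and set $v_j=\mathrm{LP}(z_j)$. Let $\mathcal G=\{v_1,\dots,v_k\}$ and $R=\lceil k^4e^{2m}\rceil$.
2. Repeat until $\lfloor\log_2k\rfloor+1$ polishing steps have been made:
   - Solve (6) for $T$, and then (3) for $L$.
   - **Cut**, if the value of (3) exceeds $(1+4\varepsilon)^{2m}$. Draw standard Gaussian vectors $g_1,\dots,g_R$, and let $w_r$ be the gradient of $\|\cdot\|_L$ at $Tg_r$. Add to $\mathcal G$ the $w_r$ that maximizes $|T^\top w_r|$, and the matrix $G=\frac1{6\Lambda R}\sum_rw_rg_r^\top$.
   - **Polish**, otherwise. For each vector $v$ currently in $\mathcal G$, add $\mathrm{LP}(TT^\top v)$.
3. Solve (6) again. Among the vectors $v\in\mathcal G$ with $|T^\top v|\ge1-2\varepsilon$, choose a maximal family with $|v^\top TT^\top v'|\le\frac12$ for distinct members $v,v'$. Return the corresponding vectors $\mathrm{LP}(TT^\top v)$ as the rows of $P$, and the midpoints of the coordinate ranges of the $Px_i$ as $b$.

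---

Let $\mathcal T$ be the set of all square matrices that satisfy the constraints of (6). It is convex and invariant under multiplication on the right by orthogonal matrices. So a solution $T$ of (6) maximizes $|\det|$ over $\mathcal T$, and first-order optimality gives

$$\|T^{-1}T'\|_*\le k\qquad\text{for all }T'\in\mathcal T. \tag{7}$$

Step 2 and step 3 are unaffected by a linear change of coordinates, apart from such an orthogonal factor, which only rotates the Gaussian vectors. We therefore work in source coordinates and take $T$ symmetric positive definite.

Call the list *valid* if its vectors lie in $V$ and its matrices have $\|G\|_*\le\frac12$. For a valid list, $I\in\mathcal T$, and so $\det T\ge1$.

### 3.1. Cutting steps

**Lemma 3.** *Assume the conclusion of Lemma 1. With probability at least $1-k^{-2}e^{-m}$, a cutting step keeps a valid list valid and lowers the value of (6) by at least $\varepsilon^2/8$.*

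*Proof.* **Validity.** Every $w_r$ lies in $V$. Maximizing over orthogonal matrices $U$,

$$\|\mathbb E\,w_1g_1^\top\|_*=\max_U\mathbb E\langle w_1,Ug_1\rangle\le\mathbb E\|g\|_L\le2\Lambda .$$

Since $|w_r|\le1$, the empirical mean of the $w_rg_r^\top$ has expected squared Frobenius error at most $k/R$. Its error in nuclear norm is therefore at most $1$, except with probability $k^2/R$. In that case $\|G\|_*\le(2\Lambda+1)/(6\Lambda)\le\frac12$.

**Violation.** We show that one of the two new constraints is violated at $T$ by a factor of at least $1+\varepsilon$. Use $h,\mu,\ell$ from Lemma 2.

Suppose that $\mu\ge24\Lambda$. The Gaussian Poincaré inequality gives $\operatorname{Var}h(g)\le\ell^2$, and $\mu\ge\ell\sqrt{2/\pi}$. By Chebyshev's inequality, except with probability $7/R$,

$$\|TG\|_*\ge\operatorname{tr}(TG)=\frac1{6\Lambda R}\sum_rh(g_r)\ge\frac{\mu}{12\Lambda}\ge2 .$$

Suppose instead that $\mu<24\Lambda$. Lemma 2 and (4) give $\ell\ge1+3\varepsilon$. Choose a unit vector $u$ with $h(u)=\ell$, and write $g=\xi u+g_\perp$ with $g_\perp\perp u$. Jensen's inequality gives $\mathbb Eh(g_\perp)\le\mu$. So the event

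$$h(g_\perp)\le48\Lambda,\qquad \xi\ge\sqrt m/2$$

has probability at least $\frac12\Pr(\xi\ge\sqrt m/2)\ge e^{-m}$. On this event, $z=\nabla h(g)$ satisfies

$$\xi\langle z,u\rangle=h(g)-\langle z,g_\perp\rangle\ge\xi\ell-2h(g_\perp).$$

As $\xi\ge48\Lambda/\varepsilon$, we get $|z|\ge\ell-2\varepsilon\ge1+\varepsilon$. Now $\nabla h(g_r)=Tw_r$. Hence some $|Tw_r|$ is at least $1+\varepsilon$, except with probability $\exp(-Re^{-m})\le e^m/R$.

The failure probabilities sum to at most $(k^2+7+e^m)/R\le k^{-2}e^{-m}$.

**Progress.** Let $T'$ be the new solution, and let $\sigma_j$ be the singular values of $T^{-1}T'$. By (7), $\sum_j\sigma_j\le k$. For the violated constraint $G'$,

$$1+\varepsilon\le\|TG'\|_*\le\|T'G'\|_*/\sigma_{\min}\le1/\sigma_{\min}.$$

Therefore

$$\log\frac{\det T'}{\det T}\le\sum_j(\log\sigma_j-\sigma_j+1)\le-\frac{(1-\sigma_{\min})^2}2\le-\frac{\varepsilon^2}8 .\qquad∎$$

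### 3.2. Polishing steps

Put $\eta=4\delta/\sqrt\gamma$. The bound on $\delta$ implies $5\eta k^{3/2}\le\varepsilon^2$.

**Lemma 4.** *(a) If $v\in V$ and $|v|>1/(1+\gamma)$, then some $e\in\{\pm e_1,\dots,\pm e_k\}$ satisfies $|v-e|^2\le1-|v|^2$.*

*(b) If $e=\pm e_c$ and $|z-e|\le\sqrt\gamma/3$, then $|\mathrm{LP}(z)-e|\le\eta$.*

*Proof.* (a) Let $t=\min\{(1+\gamma)/|v|,\,1/\|v\|_\infty\}$. Then $tv\in\mathcal C_\gamma\subseteq Y$, so $t|v|^2\le1$. The first term of the minimum would violate this, so $\|v\|_\infty\ge|v|^2$. For the best $e$, we get $|v-e|^2=|v|^2+1-2\|v\|_\infty\le1-|v|^2$.

(b) By symmetry take $e=e_c$. After rescaling, $z=e_c+z_\perp$ with $z_\perp\perp e_c$ and $|z_\perp|\le\sqrt\gamma/2$. Write $\mathrm{LP}(z)=w_ce_c+w_\perp$ in the same way.

The set $\mathcal C_\gamma$ contains $e_c+\sqrt\gamma\,u$ for every unit vector $u\perp e_c$. Hence $w_c+\sqrt\gamma|w_\perp|\le1$. Comparison with the feasible point $(1-\delta)e_c$ gives $w_c+\frac12\sqrt\gamma|w_\perp|\ge1-\delta$. Thus $|w_\perp|\le2\delta/\sqrt\gamma$ and $0\le1-w_c\le2\delta$. ∎

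Call source $c$ *found* if the list contains a vector within $\eta$ of $\pm e_c$, and *missing* otherwise. The point of the next lemma is that the error in $T$ scales with the number of missing sources, and not with $k$.

**Lemma 5.** *Let $T$ solve (6) for a valid list with $j$ missing sources.*

*(a) If $j=0$, then $\|T-I\|_F\le\varepsilon$.*

*(b) If $j\ge1$ and $|Tv|\le1+4\varepsilon$ on $V$, a polishing step finds at least half of the missing sources.*

*Proof.* A found source has $|Te_c|\le1+\eta\|T\|_F$. In case (b), a missing source has $|Te_c|\le1+5\varepsilon$, by (5). These bounds first imply $\|T\|_F\le2\sqrt k$, and then

$$\|T\|_F^2\le k+11\varepsilon j+5\eta k^{3/2}\le k+11\varepsilon j+\varepsilon^2 .$$

Since $\det T\ge1$, we have $\operatorname{tr}T\ge k$. Hence $\|T-I\|_F^2\le11\varepsilon j+\varepsilon^2$, which proves (a).

For (b), put $a=12\varepsilon j$. Using $\operatorname{tr}T\le\frac12(k+\|T\|_F^2)$ and $T+T^{-1}\succeq2I$, we obtain

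$$\|T-I\|_F^2\le a,\qquad\operatorname{tr}T^{-1}\ge k-a/2 . \tag{8}$$

The matrix $T$ maximizes the linear function $T'\mapsto\operatorname{tr}(T^{-1}T')$ over $\mathcal T$, and the zero matrix is strictly feasible. The optimality conditions give weights $\lambda_G\ge0$ on the active constraints such that

$$T^{-1}=\sum_G\lambda_G\,GU_G^\top . \tag{9}$$

Here $U_G$ is a subgradient of the nuclear norm at $TG$. It has operator norm at most one, and $TGU_G^\top=(TGG^\top T)^{1/2}$ is positive semidefinite with trace one. For an active vector $v$, the subgradient is the unit vector $u_v=Tv$.

Let $\nu$ be the total weight on the matrices of the list. Multiplying (9) by $T$ gives

$$I=\sum_v\lambda_vu_vu_v^\top+H,\qquad H\succeq0,\qquad\operatorname{tr}H=\nu,\qquad\sum_v\lambda_v+\nu=k. \tag{10}$$

Taking the trace of (9), and using (8) and validity, gives

$$k-a/2\le\sum_v\lambda_v\langle v,u_v\rangle+\nu/2 .$$

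Equivalently, $\sum_v2\lambda_v(1-\langle v,u_v\rangle)+\nu\le a$, and every term here is nonnegative. Define

$$D_v=2(1-\langle v,u_v\rangle)+|(T-I)u_v|^2 .$$

By (10), $\sum_v\lambda_v|(T-I)u_v|^2\le\|T-I\|_F^2$. We conclude that

$$\sum_v\lambda_vD_v\le2a,\qquad\nu\le a. \tag{11}$$

Because $|v|\le1=|u_v|$, each of $1-|v|^2$, $|v-u_v|^2$ and $|T^2v-u_v|^2$ is at most $D_v$. Call an active vector $v$ *good* if $D_v\le\gamma/81$. By Lemma 4(a), a good $v$ has an associated $e=\pm e_c$ with

$$|u_v-e|\le2\sqrt{D_v},\qquad|T^2v-e|\le3\sqrt{D_v}\le\sqrt\gamma/3 .$$

By Lemma 4(b), polishing $v$ finds source $c$.

Let $\Pi$ be the coordinate projection onto the missing sources that are associated with no good vector. Then $|\Pi u_v|^2\le4D_v$ for good $v$, and $|\Pi u_v|^2\le1\le81D_v/\gamma$ for the other active vectors. By (10) and (11),

$$\operatorname{tr}\Pi=\sum_v\lambda_v|\Pi u_v|^2+\operatorname{tr}(\Pi H)\le\frac{162a}\gamma+a\le\frac{1956\,\varepsilon j}\gamma\le\frac j2 .\qquad∎$$

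### 3.3. Proof of Theorem 1

Condition on the event of Lemma 1.

**Number of steps.** The matrix $(\langle z_j,v_i\rangle)$ from step 1 is triangular with positive diagonal. So $V$ lies in the parallelotope $\{v:|\langle z_j,v\rangle|\le\langle z_j,v_j\rangle\text{ for all }j\}$, whose volume is $2^k|\det[v_1,\dots,v_k]|$. By (5), $V$ has volume at least $2^k(1-\delta)^k/k!$. Hadamard's inequality, applied to the vectors $Tv_j$, now shows that initially $\det T\le k!/(1-\delta)^k\le e^{k^2}$.

The value of (6) never increases, and it is nonnegative while the list is valid. By Lemma 3 and a union bound, with probability at least $1-2me^{-m}\ge0.99$, the list stays valid and there are at most $8k^2/\varepsilon^2\le k^2m$ cuts.

A polishing step at most doubles the list, so the list has $O(k^3m)$ members. Since $n\ge k^{3m}$, both $R$ and the size of (3) are polynomial in $n$. This proves the bound on the running time.

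**Output.** At each polishing step, the value of (3) certifies that $|Tv|\le1+4\varepsilon$ on $V$. By Lemma 5(b), no source is missing when step 2 ends. By Lemma 5(a), $\|T-I\|_F\le\varepsilon$ in step 3.

Each list vector within $\eta$ of some $\pm e_c$ passes the test $|Tv|\ge1-2\varepsilon$. Conversely, a vector that passes has $|v|\ge1-3\varepsilon$, so it is within $\sqrt{6\varepsilon}<0.04$ of some $e=\pm e_c$, by Lemma 4(a). The maximal family therefore has exactly one member for each source. For that member,

$$|T^2v-e|\le\sqrt{6\varepsilon}+3\varepsilon\le\sqrt\gamma/3 .$$

Lemma 4(b) places the output within $\eta$ of $e$. Undoing the scaling by $1-\delta$ gives an error of at most $(\eta+\delta)/(1-\delta)\le6\delta/\sqrt\gamma$.

**Optimality.** Let $\delta=0$. Every feasible matrix for (2) has rows in $V$, so its determinant is at most one in absolute value. Equality requires orthonormal rows, which are signed coordinate vectors by Lemma 4(a). Each source has range exactly $[-1,1]$, so the shift is determined as well. ∎

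## 4. VALIDATION OF THE ASSUMPTIONS

### 4.1. Gaussian comparison

We use three known results, each valid for every norm on $\mathbb R^k$.

- **Pisier's inequality** [21, Ch. 2]. If $\zeta$ is a standard Gaussian vector of any dimension, $\varphi(\zeta)\in\mathbb R^k$ is square integrable, and $B=\mathbb E\,\varphi(\zeta)\zeta^\top$, then
$$(\mathbb E\|B\zeta\|^2)^{1/2}\le C\log k\,(\mathbb E\|\varphi(\zeta)\|^2)^{1/2}.$$
- **Talagrand's comparison** [23, Sec. 8.6]. If $\mathbb Ee^{\langle v,u\rangle}\le e^{K^2|v|^2/2}$ for all $v$, then $(\mathbb E\|u\|^2)^{1/2}\le CK\,\mathbb E\|g\|$.
- **The Eldan–Lehec comparison** [24], combined with Klartag's bound [25] and Borell's lemma. If $u$ is isotropic and log-concave, then $(\mathbb E\|u\|^2)^{1/2}\le C\log^2k\;\mathbb E\|g\|$.

**Proposition 1.** *Assumption 2 holds in each of the following cases.*

*(a) $s$ is $K$-sub-Gaussian and $\operatorname{Cov}(s)\succeq\sigma^2I$, with $\Lambda=CK\sigma^{-1}\log k$.*

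*(b) $s$ is log-concave and $\operatorname{Cov}(s)\succeq\sigma^2I$, with $\Lambda=C\sigma^{-1}\log^3k$.*

*(c) $s$ is a measurable function of a standard Gaussian vector $\zeta$, and $B=\mathbb E\,s\zeta^\top$ satisfies $BB^\top\succeq\sigma^2I$, with $\Lambda=C\sigma^{-1}\log k$.*

*(d) The sources are conditionally independent given some hidden variable $z$, and $\mathbb E\operatorname{Var}(s(c)\mid z)\ge\sigma^2$ for all $c$, with $\Lambda=4\sigma^{-2}\sqrt{2\log2k}$.*

*Proof.* By a limiting argument it suffices to treat norms. Write $\|\cdot\|^\circ$ for the dual norm.

(a) We use trace duality together with the Pisier and Talagrand inequalities, a combination that goes back to Bourgain [26]. Let $\varphi(g)$ be the gradient of the norm at $g$, and let $B=\mathbb E\,\varphi(g)g^\top$. Then $\operatorname{tr}B=\mathbb E\|g\|$ and $\|\varphi(g)\|^\circ\le1$. Pisier's inequality gives $\mathbb E\|Bg\|^\circ\le C\log k$.

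The vector $y$ is centered and $K$-sub-Gaussian, with covariance $\Sigma\succeq\sigma^2I/2$. So $u=\Sigma^{-1}y$ satisfies Talagrand's hypothesis with constant $\sqrt2K/\sigma$. Since $\mathbb E\,uy^\top=I$,

$$\mathbb E\|g\|=\mathbb E\langle y,Bu\rangle\le(\mathbb E\|y\|^2)^{1/2}\big(\mathbb E(\|Bu\|^\circ)^2\big)^{1/2}\le\frac{CK\log k}\sigma(\mathbb E\|y\|^2)^{1/2}.$$

(b) Repeat this proof, applying the Eldan–Lehec comparison to $\Sigma^{-1/2}y$. The additional fact needed is $\mathbb E\|B\Sigma^{-1/2}g\|^\circ\le\sqrt2\sigma^{-1}\mathbb E\|Bg\|^\circ$. It holds because adding an independent centered vector cannot decrease an expected norm.

(c) For the same reason, $\sigma\mathbb E\|g\|\le\mathbb E\|B\zeta\|$. Apply Pisier's inequality to $s-\mathbb Es$, and use $\mathbb E\|s-\mathbb Es\|^2\le4\mathbb E\|y\|^2$.

(d) Let $s''$ be a conditionally independent copy of $s$ given $z$. The triangle inequality gives $\mathbb E\|s-s''\|\le4\mathbb E\|y\|$. The law of $s-s''$ is unchanged by independent sign flips, and

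$$\mathbb E|s(c)-s''(c)|\ge\tfrac12\mathbb E(s(c)-s''(c))^2\ge\sigma^2 .$$

Let $\theta$ be a uniform sign vector. Jensen's inequality and the contraction principle [20, Ch. 4] give $\mathbb E\|s-s''\|\ge\sigma^2\mathbb E\|\theta\|$. Contraction also gives $\mathbb E\|g\|\le\mathbb E\|g\|_\infty\,\mathbb E\|\theta\|\le\sqrt{2\log2k}\;\mathbb E\|\theta\|$. ∎

Case (d) includes distributions with the global Markov property on a graph of maximum degree $\Delta$. Color the graph with $\Delta+1$ colors. Let $z$ consist of a uniformly random color and the values of all sources of the other colors. If each source has expected variance at least $\tau$ given all the others, then (d) holds with $\sigma^2=\tau/(\Delta+1)$.

The same tools give a lower-bound counterpart of [16], which needs neither boundedness nor scattering.

**Corollary 3.** *Let $y\in\mathbb R^k$ be centered and $K$-sub-Gaussian, with identity covariance. For any integer $m\ge1$, put $\lambda=\min_{|v|=1}(\mathbb E\langle v,y\rangle^{2m})^{1/2m}$. Then*

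$$\Big(\frac1\lambda+\frac{CK\log k}{\sqrt m}\Big)^{2m}\mathbb E\langle v,y\rangle^{2m}-|v|^{2m}$$

*is a sum of squares.*

*Proof.* Let $L$ be nonnegative on squares, and put $a=(\mathbb E\|y\|_L^{2m})^{1/2m}$. Apply Lemma 2 with $T=I$. The proof of Proposition 1(a) gives $\mu\le CKa\log k$. Also, $\ell=|w|$ for some $w$ with $|\langle w,\cdot\rangle|\le\|\cdot\|_L$, so $\ell\le a/\lambda$. Hence $L$ is nonnegative on the displayed form. The cone of sums of squares is closed, so the form belongs to it. ∎

### 4.2. Scattered level

In the model of Corollary 2, let $z$ be the point before replacement. Proposition 1(d) then applies with $\sigma^2=p$. It remains to verify Assumption 1.

**Proposition 2.** *In the model of Corollary 2, with probability at least $0.99$, a sample of size $C(p)k$ satisfies Assumption 1 with $\gamma=p^2/32$ and $\delta=0$.*

*Proof.* Let $h(v)=\max_{x\in\mathcal C_\gamma}\langle v,x\rangle$. By the $\epsilon$-net theorem for halfspaces, it suffices to bound $\Pr(\langle v,y\rangle\ge h(v))$ below by a positive function of $p$, uniformly over unit vectors $v$.

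Write $y=y'+y''$, where $y'$ keeps the coordinates at which both $s$ and $s'$ were replaced and received opposite signs. The entries of $y'$ are independent and equal $\pm1$ with probability $q/2$ each, where $q=p^2/2$. Given $y'$, the vector $y''$ is symmetric: exchange the two original points, and exchange the replacement variables on the remaining coordinates. So we may work with $y'$, at the cost of a factor $\frac12$.

Put $\kappa=\sqrt q/2$, so that $\gamma=\kappa^2/4$ and $\kappa^2\le\frac18$. Let $r=\lceil144/\kappa^4\rceil$. Assume that $v_1$ is a largest entry of $v$ in absolute value, and let $J=\{1\}\cup\{c:|v_c|>1/r\}$.

Divide the remaining coordinates greedily into $r$ blocks, possibly empty, so that the squared norms $|v_B|^2$ differ by at most $1/r^2$. Then

$$\sum_B|v_B|\ge\max\{|v_{J^c}|,\ \sqrt r\,|v_{J^c}|-1\}.$$

For each block, $\langle v_B,y'\rangle$ is symmetric, with second moment $q|v_B|^2$ and fourth moment at most $4q|v_B|^4$. By the Paley–Zygmund inequality, it is at least $\kappa|v_B|$ with probability at least $q/16$. Hence, with probability at least $(q/2)^{r^2+1}(q/16)^r$,

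$$\langle v,y'\rangle\ge t:=\|v_J\|_1+\kappa\sum_B|v_B| .$$

We check that $t\ge h(v)$. Let $\rho=(1-v_1^2)^{1/2}$, and note that $h(v)\le1+\gamma$.

- If $|v_{J^c}|\ge\kappa/4$, then $t\ge3-\kappa\ge1+\gamma$.
- If $|v_{J^c}|<\kappa/4$ and $\rho\ge\kappa|v_1|$, then $t\ge|v_J|^2/|v_1|\ge(1-\kappa^2/16)\sqrt{1+\kappa^2}\ge1+\gamma$.
- If $\rho<\kappa|v_1|$, we use $t\ge|v_1|+\kappa\rho$. Every $x=(x_1,x')\in\mathcal C_\gamma$ has $|x_1|\le1$ and $|x_1|+\kappa|x'|\le\sqrt{1+\kappa^2}\,|x|\le1+\kappa^2$. Therefore
$$\langle v,x\rangle\le\Big(|v_1|-\frac\rho\kappa\Big)|x_1|+\frac\rho\kappa\big(|x_1|+\kappa|x'|\big)\le|v_1|+\kappa\rho .\qquad∎$$

Propositions 1 and 2, with Theorem 1, prove Corollaries 1 and 2. We do not know whether time polynomial in $k$ is possible in the setting of Corollary 1. The present argument cannot give it, since the norm $\|\cdot\|_\infty$ forces $\Lambda$ to be at least of order $\sqrt{\log k}$.
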